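\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\epsilon}
\newcommand{\hpsi}{\hat\psi}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A sharp threshold for the oracle power of estimated score transformations at vanishing significance levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transforming regression residuals by the score of the error density increases the power of association tests. Liu and Wang (2025) showed that, at a fixed significance level, the Burden and SKAT tests lose no asymptotic power when this score is estimated. Genetic studies, however, use levels that shrink with the number of hypotheses. We determine exactly how fast the level $\delta_n$ may shrink before an unknown error density costs power. The benchmark is the Neyman--Pearson test that knows both the density and the effects. For densities whose score is H\"older continuous of order $s\in(0,1]$, this benchmark is uniformly attainable if and only if
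\[
\log(1/\delta_n)=o\big(n^{\kappa(s)}\big),\qquad
\kappa(s)=\min\Big\{\frac{4s}{2s+3},\ \frac{2s}{2s+1}\Big\}.
\]
It is attained by one kernel transformation test that does not use $s$ and controls the type I error in finite samples under arbitrary exchangeable errors. Beyond the threshold, we find the exact order of the unavoidable loss in log significance.
\end{abstract}

\noindent\textbf{Keywords:} Adaptive tests; E-values; Kernel methods; Power envelope; Small significance levels.

\section{Introduction}

Replacing residuals by their scores is the classical route to efficient inference when the error density $f$ of a regression is not Gaussian. It is also classical that $f$ need not be known. To first order, an estimated score performs as well as the true one, both in testing (H\'ajek, 1962; Choi et al., 1996) and in estimation (Stone, 1975; Bickel, 1982).

Liu and Wang (2025) developed this idea for gene-based association studies. They apply a kernel estimate of $f'/f$ to the null residuals and then run the Burden test (Li and Leal, 2008) or SKAT (Wu et al., 2011). Their main result, Theorem 4 of that paper, concerns a fixed density, a fixed level and effects of order $n^{-1/2}$. It states that each test has the same asymptotic power with the estimated score as with the true score.

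Association studies are run at levels such as $2.5\times10^{-6}$, and at smaller ones when many traits are scanned. If the level $\delta_n$ tends to zero, a fixed-level theorem says nothing about the ratio of the actual size to $\delta_n$. It also says nothing about the detectable effects, which are then of larger order than $n^{-1/2}$. We therefore ask for which sequences $\delta_n$ the error density can still be learned at no cost in power.

Several lines of work bear on this question. The gap between the power of a test and the Neyman--Pearson power is called its shortcoming. Oosterhoff and van Zwet (1972) and Inglot et al.\ (2000) showed that omnibus tests can have vanishing shortcoming when the level tends to zero. The closest result of this kind is that of Ducharme and Ledwina (2003), who give sufficient conditions for a two-sample rank test without covariates. In estimation, Dalalyan et al.\ (2006) found that the nonparametric component of a shift model governs the second-order risk. Rates for estimating a H\"older score are studied by Wibisono et al.\ (2024) and Lewis et al.\ (2025). Regression tests with finite-sample guarantees under exchangeable errors were proposed by Lei and Bickel (2021), Wen et al.\ (2022) and Guan (2024). To our knowledge, the range of levels at which adaptation to $f$ is possible has not been determined.

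We determine this range, and in doing so strengthen the conclusion of Liu and Wang in three ways for vanishing levels. First, the type I error is at most $\delta_n$ for every sample size. Second, the comparison is with the most powerful of all tests that know $f$ and the effects, and it is uniform over densities and alternatives. Third, the range of levels is optimal: outside it, no test has this property. For Lipschitz scores the range is $\log(1/\delta_n)=o(n^{2/3})$.

Section~\ref{sec:back} describes the model and the benchmark. Section~\ref{sec:method} constructs the test and states the results. Section~\ref{sec:disc} discusses their limitations. Complete proofs are given in the supplementary materials at the end of the paper.

\section{Background}\label{sec:back}

\subsection{The model and notations}

We observe
\begin{equation}\label{eq:model}
Y=Z\alpha+G\beta+\eps ,
\end{equation}
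where $Z$ is a fixed $n\times q$ matrix of covariates whose first column is the vector $\mathbf 1$ of ones, and $G$ is a fixed $n\times p$ matrix of genotypes. Their rows are $z_i^\top$ and $g_i^\top$. We test $H_0:\beta=0$ against $\beta\ne0$. Let $\tilde G$, with rows $\tilde g_i^\top$, be the residual of $G$ after projection on the column space $\col(Z)$. Then
\[
Y=m+\theta+\eps,\qquad m\in\col(Z),\qquad \theta=\tilde G\beta\perp\col(Z).
\]
Put $d=p+q$, and let $H$ be the orthogonal projection on $\col(Z,G)$. The norm $\|\cdot\|$ is Euclidean, $\bar v$ is the mean of the entries of $v$, and $\|u\|_f^2=\int u^2f$.

\begin{condition}\label{con:design}
The dimensions $p,q\ge1$ are fixed, $(Z,G)$ has rank $d$, and $\max_iH_{ii}\le B/n$ for a given constant $B$.
\end{condition}

This holds for bounded designs with a nonsingular limiting Gram matrix. It implies
\begin{equation}\label{eq:lev}
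\|v\|_\infty\le(B/n)^{1/2}\|v\|\qquad\text{for all }v\in\col(Z,G).
\end{equation}
The next condition is needed only for statements about power.

\begin{condition}\label{con:f}
Let $s\in(0,1]$ and $L\ge2$. The errors are i.i.d.\ with density $f\in\cF(s,L)$. This is the class of positive, continuously differentiable densities on $\mathbb R$ with mean zero and variance at most $L$ whose score $\psi=-f'/f$ satisfies
\[
|\psi(x)-\psi(y)|\le L|x-y|^s\qquad\text{whenever }|x-y|\le1 .
\]
\end{condition}

After centring, the normal, logistic and skew-normal densities, finite normal mixtures, and Student densities with more than two degrees of freedom belong to $\cF(1,L)$ for some $L$.

\subsection{Test statistics and the power envelope}

Let $\hat\alpha$ be the least squares estimator under $H_0$, and put $U=\sum_i\tilde g_i\,\psi(y_i-z_i^\top\hat\alpha)$. Up to normalization, the oracle Burden and SKAT statistics of Liu and Wang (2025) are $w^\top U$, for a weight vector $w$, and $\|U\|^2$.

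We use a more demanding benchmark. Let $\Pi(\delta;\beta,f)$ be the power of the most powerful level-$\delta$ test of the simple hypothesis $Y=m+\eps$ against the simple alternative $Y=m+\theta+\eps$. It does not depend on $m$. It bounds the power at $\beta$ of every test that has level $\delta$ for the given $f$ and all $\alpha$. The \emph{maximal shortcoming} of a test $T$, with values in $[0,1]$, is
\[
S_n(T)=\sup_{f\in\cF(s,L)}\ \sup_{\alpha,\beta}\ \big\{\Pi(\delta_n;\beta,f)-E_{\alpha,\beta,f}T\big\}.
\]
We call $T$ \emph{valid} if $E_{\alpha,0,f}T\le\delta_n$ for all $\alpha$ and all $f\in\cF(s,L)$.

\section{The proposed method}\label{sec:method}

\subsection{What changes at small levels?}

Write $\delta_n=\exp(-t_n^2)$. The following heuristic guides the construction. The envelope rises from $0$ to $1$ when $\|\theta\|$ is of order $t_n$. For such effects, the oracle log likelihood ratio has mean of order $t_n^2$ and standard deviation of order $t_n$. A loss of $o(t_n)$ in log evidence is therefore harmless, and a loss of order $t_n$ is not. We will show that ignorance of $f$ causes a loss of order
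\begin{equation}\label{eq:R}
R_n=t_n^2\Big\{n^{-2s/(2s+3)}+(t_n^2/n)^s\Big\}.
\end{equation}
The first term comes from estimating the score. The second arises because the signal changes the pooled distribution of the residuals. An oracle can count this change as evidence, whereas any other test must allow that the error density itself is different.

\subsection{An estimator of the transformation}

Let $K(u)=\frac{35}{32}(1-u^2)_+^3$. Given numbers $x_1,\dots,x_N$ and a bandwidth $h>0$, put $h_x=h(1+x^2)^{1/5}$ and define
\begin{equation}\label{eq:kernel}
\hat f_j(x)=\frac1{Nh_x^{1+j}}\sum_{l=1}^NK^{(j)}\Big(\frac{x-x_l}{h_x}\Big)\quad(j=0,1),\qquad
\hpsi(x)=\left[\frac{-\hat f_1(x)}{\max\{\hat f_0(x),h^7\}}\right]_{-1/h_x}^{1/h_x}.
\end{equation}
The brackets denote truncation to $[-1/h_x,1/h_x]$. Bounding the denominator from below is a standard regularization; see, for example, Wibisono et al.\ (2024). Widening the window in the tails avoids logarithmic factors in the risk, which would blur the threshold.

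Fix a level $\delta=\exp(-t^2)\in(0,1)$ and put $n_0=\lceil n/t^2\rceil$. Let $J_1,\dots,J_n$ be a uniformly random ordering of the subjects, independent of the data. Let $\tilde\alpha$ be the minimum-norm least squares coefficient of $Y$ on $Z$ among the first $n_0$ subjects in this ordering. For $k\le2n_0$, set $\hpsi_{k,h}=0$. For $k>2n_0$, let $\hpsi_{k,h}$ be the estimator \eqref{eq:kernel} with bandwidth $h(n/k)^{1/5}$, computed from
\[
y_{J_l}-z_{J_l}^\top\tilde\alpha,\qquad n_0<l<k .
\]
As in Liu and Wang (2025), these transformations do not involve the genotypes, so they are shared by all genes.

\subsection{The proposed test statistic}

Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $V_0=\{v\in\col(Z,G):\bar v=0\}$. For a residual vector $r\in\mathbb R^n$ and $\gamma\in V_0$, define
\begin{equation}\label{eq:evalue}
\cE_{\gamma,h}(r)=\prod_{k=1}^n
\frac{\exp\{\gamma_{J_k}\hpsi_{k,h}(r_{J_k})\}}
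{(n-k+1)^{-1}\sum_{l=k}^n\exp\{\gamma_{J_l}\hpsi_{k,h}(r_{J_k})\}} .
\end{equation}
The logarithm of the numerator is a Burden-type statistic in transformed residuals. The normalization has the form of a partial likelihood (Cox, 1975). It is the conditional e-value construction of Gr\"unwald et al.\ (2024, Theorem 1), applied here to sampling without replacement; see also Koning (2023). We average over bandwidths and over the lattice points $\gamma(z)=\sum_lz_le_l$:
\[
\cE(r)=\sum_{j\ge1}\ \sum_{z\in\mathbb Z^{d-1}}\frac1{j(j+1)}\Big\{\prod_{l=1}^{d-1}\frac1{4(1+z_l^2)}\Big\}\,\cE_{\gamma(z),2^{-j}}(r).
\]
The weights sum to less than one. Each product \eqref{eq:evalue} is at most $n!$, so $\cE$ is finite and continuous.

Following Berger and Boos (1994), we remove the nuisance parameter by minimizing over a confidence set. Let $\rho^2=8dB\log(4d/\delta)/n$ and
\[
\cC=\big\{r=Y-Za:\ a\in\mathbb R^q,\ \bar r=0,\ \|Hr\|\le\rho\|r\|\big\}.
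\]
With the convention $\inf\emptyset=\infty$, the proposed test is
\begin{equation}\label{eq:test}
T_n^*=1\Big\{\inf_{r\in\cC}\cE(r)\ge2/\delta\Big\}.
\end{equation}
It uses neither $s$ nor $L$.

\subsection{Type I error}

\begin{theorem}\label{thm:size}
Suppose that Condition~\ref{con:design} holds and that $\eps_1,\dots,\eps_n$ are exchangeable. Under $H_0$, we have $ET_n^*\le\delta$ for every $n$, every $\alpha$ and every $\delta\in(0,1)$.
\end{theorem}

No moment or smoothness assumption is made here, and no tail approximation is involved.

\subsection{The sharp threshold for oracle power}

Our main result is the following. Recall that $\kappa(s)=\min\{4s/(2s+3),\,2s/(2s+1)\}$.

\begin{theorem}\label{thm:main}
Suppose that Conditions~\ref{con:design} and~\ref{con:f} hold, that $\delta_n\to0$, and that $\log(1/\delta_n)=o(n)$.

(a) If $\log(1/\delta_n)/n^{\kappa(s)}\to0$, then $S_n(T_n^*)\to0$.

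(b) If $\liminf\log(1/\delta_n)/n^{\kappa(s)}>0$, then $\liminf S_n(T_n)>0$ for every sequence of valid tests $T_n$.

(c) If $\log(1/\delta_n)/n^{\kappa(s)}\to\infty$, then $S_n(T_n)\to1$ for every sequence of valid tests $T_n$.
\end{theorem}

Applying (b) along subsequences shows that the condition in (a) is necessary as well as sufficient. For $s<1/2$ the binding constraint is the estimation of the score. For $s>1/2$ it is the change in the pooled residual distribution. The lower bounds hold for tests that may use $s$ and $L$ and that need be valid only on $\cF(s,L)$.

The next statement is immediate from part (a) and the definition of the envelope.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}(a), let $T_n^{\rm or}$ be the Burden or SKAT test with the true score and with critical values that give level $\delta_n$ under the true density. The Burden weights may depend on the true $\beta$. Then $ET_n^*\ge ET_n^{\rm or}-o(1)$, uniformly in $f\in\cF(s,L)$, $\alpha$ and $\beta$.
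\end{corollary}

In particular, one test is asymptotically at least as powerful as both oracle tests at every level $\delta_n=n^{-A}$ with $A>0$, however small $s$ is.

\begin{remark}\label{rem:gauss}
Further smoothness does not raise the exponent $\kappa(1)=2/3$. Parts (b) and (c) hold with this exponent even if $\cF(s,L)$ is replaced by the centred normal densities with variance in $[1,2]$.
\end{remark}

\subsection{The loss beyond the threshold}

The loss can also be expressed by asking at which stricter level the oracle would have the same power.

\begin{theorem}\label{thm:price}
Assume the hypotheses in the first sentence of Theorem~\ref{thm:main}, and let $R_n$ be given by \eqref{eq:R}.

(a) For every $\eta>0$ there is a constant $C$ such that, for all large $n$, all $f\in\cF(s,L)$ and all $\alpha,\beta$,
\[
E_{\alpha,\beta,f}T_n^*\ \ge\ \Pi\big(\delta_ne^{-C(R_n+\log t_n)};\beta,f\big)-\eta .
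\]

(b) There is a constant $c>0$ with the following property. If $R_n/t_n\to\infty$ and the tests $T_n$ are valid, then there are $f_n\in\cF(s,L)$, $\alpha_n$ and $\beta_n$ such that
\[
E_{\alpha_n,\beta_n,f_n}T_n\to0\qquad\text{and}\qquad\Pi\big(\delta_ne^{-cR_n};\beta_n,f_n\big)\to1 .
\]
\end{theorem}

The condition $R_n/t_n\to\infty$ is that of Theorem~\ref{thm:main}(c). In this range the unavoidable loss in log significance is thus exactly of order $R_n$, and $T_n^*$ attains that order.

\section{Discussion}\label{sec:disc}

The absence of a cost for estimating the score persists far beyond fixed levels, but it ends at a point that depends on the smoothness of the score. Below that point, one test also adapts to the direction of the effects, so the choice between Burden and SKAT becomes asymptotically unnecessary.

Our results have the following limitations. They require $\delta_n\to0$. At a fixed level no test attains the envelope against both $\beta$ and $-\beta$, and the theorem of Liu and Wang (2025) remains the relevant statement. Their density assumption, a uniformly continuous $f''$ with finite Fisher information, neither contains nor is contained in Condition~\ref{con:f}. In particular, our power results exclude densities supported on a half-line, although Theorem~\ref{thm:size} covers them. Finally, \eqref{eq:test} is designed to establish what is attainable. Its constants are not optimized, it costs more to compute than SKAT, and we make no claim about its power at a particular sample size.

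\appendix
\section{Supplementary materials: proofs}

We drop the index $n$ from $\delta,t,R$ and put $b=t/\sqrt n$. In the asymptotic statements, $t\to\infty$, $b\to0$ and $R=o(t^2)$. Moreover,
\begin{equation}\label{eq:ratio}
R/t=\big(t^2/n^{4s/(2s+3)}\big)^{1/2}+\big(t^2/n^{2s/(2s+1)}\big)^{s+1/2}.
\end{equation}
Hence $R/t$ tends to zero, stays away from zero, or tends to infinity exactly when $t^2/n^{\kappa(s)}$ does. The positive constants $c,C$ may change from line to line. They depend only on $s,L,B,p,q$ and on any number $\eta$ or $M$ that has been fixed.

For $\nu\in\mathbb R^n$, write
\[
\Lambda(\nu)=\sum_{i=1}^n\log\frac{f(\eps_i)}{f(\eps_i+\nu_i)} .
\]
Under the alternative, $\Lambda(\theta)$ is the oracle log likelihood ratio. If $Q_0,Q_1$ are positive densities and $E_{Q_0}T\le\delta$, then splitting according to the size of $Q_1/Q_0$ gives
\begin{equation}\label{eq:NPup}
E_{Q_1}T\le P_{Q_1}\{\log(Q_1/Q_0)>x\}+\delta e^x\qquad(x\in\mathbb R).
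\end{equation}
By Markov's inequality, rejecting when the likelihood ratio is at least $1/\delta$ gives a level-$\delta$ test. Thus
\begin{equation}\label{eq:NPlow}
\Pi(\delta;\beta,f)\ge P\{\Lambda(\theta)\ge\log(1/\delta)\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:size}}

Under $H_0$, the vector $r^*=\eps-\bar\eps\mathbf 1$ has mean zero and is of the form $Y-Za$. It suffices to show that each of the events $\{r^*\notin\cC\}$ and $\{\cE(r^*)\ge2/\delta\}$ has probability at most $\delta/2$.

For the first event we use a Hoeffding inequality for permutations; see Barber (2024) for sharper versions. Let $e$ be one of the basis vectors $e_l$, let $\pi$ be a uniform permutation, and fix $u\in\mathbb R^n$ with $|u_1|\ge\dots\ge|u_n|$. The sum $S=\sum_ku_ke(\pi(k))$ has mean zero. In the Doob martingale that reveals $\pi(1),\pi(2),\dots$, the increment at a step $k<n$ is
\[
\Big(u_k-\frac1{n-k}\sum_{i>k}u_i\Big)e(\pi(k))+\text{a predictable term}.
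\]
By \eqref{eq:lev}, it lies in a predictable interval of length $4|u_k|(B/n)^{1/2}$. The Azuma--Hoeffding inequality gives $P(|S|>x\|u\|)\le2\exp\{-nx^2/(8B)\}$. By exchangeability, the same bound holds for $P(|e_l^\top r^*|>x\|r^*\|)$. Since $\|Hr^*\|^2=\sum_l(e_l^\top r^*)^2$, taking $x=\rho/\sqrt d$ and a union bound yields $P(r^*\notin\cC)\le\delta/2$.

For the second event, exchangeability implies that $\eps_J=(\eps_{J_1},\dots,\eps_{J_n})$ is independent of the ordering $J$. Let $\mathcal G_k$ be generated by $\eps_J$ and $J_1,\dots,J_k$. Then $\hpsi_{k,h}$ and $r^*_{J_k}$ are $\mathcal G_{k-1}$-measurable. Given $\mathcal G_{k-1}$, the index $J_k$ is uniform on the subjects not yet chosen. The $k$th factor of $\cE_{\gamma,h}(r^*)$ therefore has conditional mean one. Hence $E\,\cE(r^*)\le1$, and Markov's inequality completes the proof. \qed

\subsection{Lemmas on the score and its estimator}

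\begin{lemma}\label{lem:score}
Let $f\in\cF(s,L)$, $\eps\sim f$ and $I_f=E\psi(\eps)^2$. For each $A>0$, $Ee^{A|\psi(\eps)|}$ is bounded by a constant depending only on $A$ and $L$. Moreover, $E\psi(\eps)=0$ and $1/L\le I_f\le C$. For $|u|\le1$,
\begin{align}
\big|\log\{f(y-u)/f(y)\}-u\psi(y)\big|&\le L|u|^{1+s},\label{eq:taylor}\\
|E\psi(\eps+u)-uI_f|&\le C|u|^{1+s}.\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
The identity $\log\{f(y-u)/f(y)\}=\int_{y-u}^y\psi$ gives \eqref{eq:taylor}. Since $|\psi(x)-\psi(y)|\le L(1+|x-y|)$ for all $x,y$, it also gives
\[
f(y-u)\ge f(y)\exp\{u\psi(y)-L(|u|+u^2)\}\qquad(u\in\mathbb R).
\]
Integrating in $y$ bounds the exponential moments. It follows that $f'$ and $xf'(x)$ are integrable. Integration by parts gives $E\psi(\eps)=0$ and $E\{\eps\psi(\eps)\}=1$, so $I_f\ge1/L$ by Cauchy--Schwarz. Finally, $E\psi(\eps+u)=\int\psi(y)f(y-u)\,dy$, and \eqref{eq:taylor} implies
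\[
|f(y-u)/f(y)-1-u\psi(y)|\le C|u|^{1+s}\{1+\psi(y)^2\}e^{|\psi(y)|}.
\]
This proves \eqref{eq:drift}.
\end{proof}

\begin{lemma}\label{lem:kernel}
The estimator \eqref{eq:kernel} is bounded by $1/h$ and has Lipschitz constant at most $C(1+h^{-18})$. Suppose that $x_l=\eps_l+\zeta_l$, where the $\eps_l$ are i.i.d.\ from $f\in\cF(s,L)$ and the $\zeta_l$ are constants with $|\zeta_l|\le Mh$. Then
\[
E\|\hpsi-\psi\|_f^2\le C\{h^{2s}+(Nh^3)^{-1}\}.
\]
\end{lemma}

\begin{proof}
Since $|dh_x/dx|\le h_x$ and $K$ is supported on $[-1,1]$, we have $|\hat f_j|\le Ch^{-1-j}$ and $|\hat f_j'|\le Ch^{-1-j}(1+1/h)$. The denominator in \eqref{eq:kernel} is at least $h^7$, and $x\mapsto1/h_x$ has Lipschitz constant at most $1/h$. The first assertion follows.

Let $h_0$ be a small constant. For $h>h_0$ the risk is at most $2h_0^{-2}+2I_f\le Ch^{2s}$, so assume $h\le h_0$. Define
\[
\mathcal A=\{x:\ |x|\le h^{-2},\ f(x)\ge h^6,\ |\psi(x)|\le h^{-1/5}/2\}.
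\]
The variance bound and Lemma~\ref{lem:score} give $P(\eps\notin\mathcal A)\le Ch^4$. Hence, by Cauchy--Schwarz,
\[
\int_{\mathcal A^c}(\hpsi-\psi)^2f\le Ch^{-2}h^4+C\{E\psi(\eps)^4\}^{1/2}h^2\le Ch^2 .
\]

Now fix $x\in\mathcal A$. Then $h_x\le2h^{1/5}$, so $h_x|\psi(x)|\le1$ and $(M+1)h_x\le1$. On the window $|y-x|\le(M+1)h_x$, we have $c\le f(y)/f(x)\le C$ by \eqref{eq:taylor}, and $|\psi(y)-\psi(x)|\le Ch_x^s$. Consequently
\[
E\hat f_0(x)\ge cf(x),\qquad\Var\hat f_j(x)\le\frac{Cf(x)}{Nh_x^{1+2j}} .
\]
Integration by parts gives
\[
E\{\hat f_1(x)+\psi(x)\hat f_0(x)\}
=\frac1N\sum_l\int\frac1{h_x}K\Big(\frac{x-\zeta_l-y}{h_x}\Big)\{\psi(x)-\psi(y)\}f(y)\,dy=O\{h_x^sf(x)\}.
\]
On the event $\{\hat f_0(x)\ge E\hat f_0(x)/2\}$ we have $\hat f_0(x)\ge ch^6\ge h^7$. Truncation can only reduce the error, because $|\psi(x)|\le1/h_x$. So on this event
\[
|\hpsi(x)-\psi(x)|\le C|\hat f_1(x)+\psi(x)\hat f_0(x)|/f(x).
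\]
By Chebyshev's inequality, the complementary event has probability at most $C/\{Nh_xf(x)\}$, and there the error is at most $2/h_x$. Altogether,
\[
E\{\hpsi(x)-\psi(x)\}^2\le Ch_x^{2s}+\frac C{Nh_x^3f(x)} .
\]
Integrate against $f$ over $\mathcal A$, using $E(1+\eps^2)^{2s/5}\le1+L$ and $\int(1+x^2)^{-3/5}dx<\infty$.
\end{proof}

\subsection{Comparison with the oracle likelihood ratio}

\begin{proposition}\label{prop:regret}
For every $\eta>0$ there are $M$ and $C$ such that the following hold for all large $n$, all $f\in\cF(s,L)$ and all $\alpha,\beta$.

(a) If $\|\theta\|>Mt$, then $\cC$ is empty with probability at least $1-\eta$.

(b) If $\|\theta\|\le Mt$, then with probability at least $1-\eta$,
\[
\log\cE(r)\ge\Lambda(\theta)-C(R+\log t)\qquad\text{for all }r\in\cC .
\]
\end{proposition}

\begin{proof}
It is enough to prove this with $6\eta$ in place of $\eta$.

\emph{Step 1: localization.} Every $r\in\cC$ has the form $\eps+\nu$ with $\nu\in\theta+\col(Z)$ and $\bar\nu=-\bar\eps$. The definition of $\cC$ gives
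\[
(1-\rho^2)\|Hr\|^2\le\rho^2\|r-Hr\|^2\le\rho^2\|\eps\|^2 .
\]
Since $\rho\le Cb\to0$, it follows that $\|\nu\|\le\|H\eps\|+2\rho\|\eps\|$. Also $|\bar\nu|\le\|H\eps\|/\sqrt n$. Now $E\|H\eps\|^2\le dL$ and $E\|\eps\|^2\le nL$. So for a suitable $M$, with probability at least $1-\eta$,
\[
\cC\subset\eps+\mathcal B,\qquad
\mathcal B=\{\nu\in\theta+\col(Z):\ \|\nu\|\le Mt,\ |\bar\nu|\le M/\sqrt n\}.
\]
As $\theta\perp\col(Z)$, the set $\mathcal B$ is empty when $\|\theta\|>Mt$. This proves (a). From now on assume $\|\theta\|\le Mt$.

\emph{Step 2: accuracy of the transformations.} Choose $h=2^{-j}$ with
\[
h_*\le h<2h_*,\qquad h_*=\max\{b,\ n^{-1/(2s+3)},\ t^{-1/s}\}.
\]
Then $1\le j\le C\log t$ for large $n$. Write $\hpsi_k=\hpsi_{k,h}$ and $W=\sum_k\|\hpsi_k-\psi\|_f^2$.

Let $u_i^\top$ be the rows of an $n\times q$ matrix whose columns are an orthonormal basis of $\col(Z)$. Then $\|u_i\|^2\le B/n$. Sampling without replacement does not increase the variance of a mean. Hence $\Gamma=(n/n_0)\sum_{k\le n_0}u_{J_k}u_{J_k}^\top$ has mean equal to the identity, and its mean squared Frobenius distance from the identity is at most $B^2/n_0\to0$. When $\Gamma$ is invertible,
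\[
z_i^\top\tilde\alpha-m_i=u_i^\top\Gamma^{-1}\frac n{n_0}\sum_{k\le n_0}u_{J_k}(\theta_{J_k}+\eps_{J_k}).
\]
We have $\|\theta\|_\infty\le Cb$ and $E\|(n/n_0)\sum_{k\le n_0}u_{J_k}\eps_{J_k}\|^2\le LBt^2$. Therefore the event
\[
\Omega=\Big\{\max_i|z_i^\top\tilde\alpha-m_i|\le Cb\Big\}
\]
has probability at least $1-\eta$ for a suitable $C$.

Condition on $J$ and on the first $n_0$ errors in that ordering. On $\Omega$, the residuals used by $\hpsi_k$ are i.i.d.\ errors plus constants of size at most $Cb\le Ch$. For $k>2n_0$ there are at least $k/3$ of them. Lemma~\ref{lem:kernel} gives
\[
E(W1_\Omega)\le2n_0I_f+C\sum_{k=1}^n\Big\{h^{2s}(n/k)^{2s/5}+\frac{(k/n)^{3/5}}{kh^3}\Big\}\le C(n_0+nh^{2s}+h^{-3}).
\]
By the choice of $h$ and $n_0$, the right side times $b^2$ is at most $C(R+1)$. So with probability at least $1-2\eta$,
\begin{equation}\label{eq:W}
b^2W\le C(R+1).
\end{equation}

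For $\gamma\in V_0$, let $\bar\gamma_k$ be the mean of $\gamma_{J_k},\dots,\gamma_{J_n}$, and define $\bar e_{l,k}$ in the same way from $e_l$. Then $\bar\gamma_k^2\le\|\gamma\|^2\sum_l\bar e_{l,k}^2$ and $E\bar e_{l,k}^2\le1/\{n(n-k+1)\}$. So with probability at least $1-\eta$,
\begin{equation}\label{eq:pool}
\sum_k\bar\gamma_k^2\le C\|\gamma\|^2\frac{1+\log n}n\le C\|\gamma\|^2\frac R{t^2}\qquad\text{for all }\gamma\in V_0 .
\end{equation}

\emph{Step 3: comparison at a fixed $\nu\in\mathcal B$.} Choose a lattice point $\gamma=\gamma_\nu$ with $\|\gamma-(\nu-\bar\nu\mathbf 1)\|\le\sqrt d$. Then
\[
\|\gamma\|\le Ct,\qquad\|\gamma\|_\infty+\|\nu\|_\infty\le Cb,\qquad\|\gamma-\nu\|_\infty\le C/\sqrt n .
\]
The weight of $\cE_{\gamma,h}$ in $\cE$ is at least $t^{-C}$.

Condition on $(J_l,\eps_{J_l})_{l<k}$. This determines $\hpsi_k$ and the set of the $N=n-k+1$ remaining subjects. The pair $(J_k,\eps_{J_k}+\nu_{J_k})$ has conditional density $P_k(i,y)=f(y-\nu_i)/N$, where $i$ ranges over these subjects. Let $F_k(i,y)$ be the $k$th factor of \eqref{eq:evalue} evaluated at $J_k=i$ and $r_{J_k}=y$. Its average over $i$ is one, so
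\[
Q_k(i,y)=f(y)F_k(i,y)/N
\]
is also a probability density. Comparing $P_k$ with $Q_k$ is in the spirit of Gr\"unwald et al.\ (2024, Proposition 4). Here $Q_k$ contains the true $f$, so the error in the estimated score matters but the error in the estimated density does not.

Put $D_k=\log(P_k/Q_k)$. Evaluating at the observed pairs, we have
\begin{equation}\label{eq:sumD}
\sum_kD_k=\Lambda(\nu)-\log\cE_{\gamma,h}(\eps+\nu).
\end{equation}
The conditional mean of $e^{D_k}$ is $1+\chi_k$, where $\chi_k=\sum_i\int(e^{D_k}-1)^2Q_k\,dy$. Thus $\prod_ke^{D_k}/(1+\chi_k)$ has mean one, and
\begin{equation}\label{eq:mart}
P\Big(\sum_kD_k>\sum_k\chi_k+x\Big)\le e^{-x}\qquad(x>0).
\end{equation}

We next bound $\chi_k$. Since $b|\hpsi_k|\le b/h\le1$, we have $|\log F_k|\le C$. Together with \eqref{eq:taylor}, this gives $|D_k|\le C+Cb|\psi|$. By Jensen's inequality and Hoeffding's lemma, the logarithm of the denominator of $F_k$ is $\bar\gamma_k\hpsi_k+O(b^2\hpsi_k^2)$. Using \eqref{eq:taylor} again,
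\[
D_k=(\nu_i-\gamma_i+\bar\gamma_k)\psi+(\gamma_i-\bar\gamma_k)(\psi-\hpsi_k)+O(b^{1+s}+b^2\hpsi_k^2).
\]
Distinguishing whether or not $|\hpsi_k|\le2|\psi|$ shows that $b^2\hpsi_k^2\le4b^2\psi^2+2b|\hpsi_k-\psi|$. Therefore
\[
|D_k|\le C\big\{(n^{-1/2}+|\bar\gamma_k|)|\psi|+b|\hpsi_k-\psi|+b^{1+s}(1+\psi^2)\big\}.
\]
We also have $(e^{D_k}-1)^2Q_k\le CD_k^2e^{Cb|\psi|}f/N$. Where $b|\psi|\le1$, the exponential factor is bounded. Where $b|\psi|>1$, we have $b^2(\hpsi_k-\psi)^2\le4b^4\psi^4$. The moment bounds of Lemma~\ref{lem:score} now give
\[
\chi_k\le C\big\{n^{-1}+\bar\gamma_k^2+b^2\|\hpsi_k-\psi\|_f^2+b^{2+2s}\big\}.
\]
Since $nb^{2+2s}\le R$, on the events \eqref{eq:W} and \eqref{eq:pool} we obtain
\begin{equation}\label{eq:chi}
\sum_k\chi_k\le C(R+1)\qquad\text{simultaneously for all }\nu\in\mathcal B .
\end{equation}

\emph{Step 4: comparison of $\Lambda(\nu)$ with $\Lambda(\theta)$.} Write $\nu=\theta+v\in\mathcal B$, where $v\perp\theta$. Then $\Lambda(\nu)-\Lambda(\theta)=\sum_i\Delta_i$, with the independent summands $\Delta_i=\int_{\theta_i}^{\nu_i}\psi(\eps_i+u)\,du$. By \eqref{eq:drift},
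\[
\sum_iE\Delta_i\ge\frac{I_f}2(\|\nu\|^2-\|\theta\|^2)-Cb^{1+s}\sum_i|v_i|\ge\frac{\|v\|^2}{2L}-C\sqrt n\,b^{1+s}\|v\| .
\]
Also $|\Delta_i|\le|v_i|\{|\psi(\eps_i)|+L\}$. By Lemma~\ref{lem:score}, $Ee^{-\tau\Delta_i}\le\exp(-\tau E\Delta_i+C\tau^2v_i^2)$ for $0<\tau\le1$. For a sufficiently small constant $\tau$, it follows that
\[
\log Ee^{-\tau\sum_i\Delta_i}\le\tau\Big(-\frac{\|v\|^2}{4L}+C\sqrt n\,b^{1+s}\|v\|\Big)\le Cnb^{2+2s}\le CR .
\]
Hence
\begin{equation}\label{eq:nuis}
P\{\Lambda(\nu)<\Lambda(\theta)-C(R+x)\}\le e^{-x}\qquad(x>0).
\end{equation}

\emph{Step 5: uniformity.} Let $\mathcal N\subset\mathcal B$ be a net of Euclidean mesh $h^{18}/t$. Since $1/h\le t^{1/s}$, we can take $|\mathcal N|\le t^C$. Apply \eqref{eq:mart} and \eqref{eq:nuis} at each point of $\mathcal N$ with $x=\log(|\mathcal N|/\eta)$. By \eqref{eq:sumD} and \eqref{eq:chi}, outside events of total probability at most $5\eta$,
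\[
\log\cE_{\gamma_\nu,h}(\eps+\nu)\ge\Lambda(\theta)-C(R+\log t)\qquad\text{for all }\nu\in\mathcal N .
\]
The logarithm of each factor in \eqref{eq:evalue} is $2\|\gamma\|_\infty$-Lipschitz as a function of the transformed residual. By Lemma~\ref{lem:kernel},
\[
|\log\cE_{\gamma_\nu,h}(r)-\log\cE_{\gamma_\nu,h}(r')|\le Cb\,h^{-18}\sum_i|r_i-r_i'|\le Cth^{-18}\|r-r'\| .
\]
Moving from a point of $\mathcal B$ to the nearest net point thus costs at most a constant. The mixture weight costs at most $C\log t$. Step 1 now gives (b).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:price}(a)}

Fix $\eta>0$, and take $M$ and $C$ from Proposition~\ref{prop:regret}. If $\|\theta\|>Mt$, the power of $T_n^*$ is at least $1-\eta$ and there is nothing to prove. Otherwise,
\begin{equation}\label{eq:power}
ET_n^*\ge P\{\Lambda(\theta)>x_n\}-\eta,\qquad x_n=t^2+\log2+C(R+\log t).
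\end{equation}
Apply \eqref{eq:NPup} with $x=x_n$ at the level $\delta'=\delta e^{-(C+2)(R+\log t)}$. This gives $\Pi(\delta';\beta,f)\le P\{\Lambda(\theta)>x_n\}+2/t^2$. Since $\eta$ is arbitrary, Theorem~\ref{thm:price}(a) follows.

Now suppose that $R=o(t)$. By \eqref{eq:power}, and by \eqref{eq:NPup} with $x=t^2-\log t$,
\[
\Pi(\delta;\beta,f)-ET_n^*\le P\{t^2-\log t<\Lambda(\theta)\le x_n\}+1/t+\eta .
\]
The interval on the right contains $t^2$ and has length $o(t)$. We show that its probability tends to zero, uniformly in $f$ and in $\|\theta\|\le Mt$.

Write $\Lambda(\theta)=\sum_i\theta_i\psi(\eps_i)+\Xi$. By \eqref{eq:taylor}, $\Xi$ is a sum of independent terms bounded by $L|\theta_i|^{1+s}$. Hence $\Var\Xi\le Cb^{2s}t^2=o(t^2)$. By \eqref{eq:drift}, $E\Lambda(\theta)\le C\|\theta\|^2$.

If $\|\theta\|\le ct$ for a sufficiently small $c$, then $\Lambda(\theta)$ has mean at most $t^2/2$ and variance $O(t^2)$, and Chebyshev's inequality proves the claim. If $\|\theta\|>ct$, the Berry--Esseen theorem, \eqref{eq:lev} and Lemma~\ref{lem:score} show that $\sum_i\theta_i\psi(\eps_i)/(I_f^{1/2}\|\theta\|)$ is within $C/\sqrt n$ of $N(0,1)$ in Kolmogorov distance. Since $\Xi-E\Xi=o_P(t)$ uniformly, every interval of length $o(t)$ has vanishing probability. In view of \eqref{eq:ratio}, this proves Theorem~\ref{thm:main}(a). \qed

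\subsection{Proofs of the lower bounds}

In this subsection we allow densities whose centred versions lie in $\cF(s,L)$. This is harmless, because the mean can be absorbed into the intercept without changing $\Lambda$. Let $\phi$ be the standard normal density. Fix a unit vector $e_*\in\col(\tilde G)$ and consider
\[
Y=\theta+\eps,\qquad\theta=\lambda te_*,\qquad1\le\lambda\le2 .
\]
This is an instance of \eqref{eq:model}, with $\sum_i\theta_i=0$ and $\|\theta\|_\infty\le2\sqrt B\,b$.

\begin{lemma}\label{lem:lower}
There is $c_0>0$ such that the following holds whenever $\liminf R/t>0$. For each large $n$ there are a prior on $\cF(s,2)$ and a mixture $Q_0$ of null densities of $Y$ with errors from $\cF(s,2)$, neither depending on $\lambda$. Draw $f$ from the prior, and let $Q_1$ be the marginal density of $Y=\theta+\eps$. For every sequence $\lambda=\lambda_n\in[1,2]$, under the joint law of $(f,Y)$:

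(i) $P\{\log(Q_1/Q_0)(Y)\le\Lambda(\theta)-c_0R\}\to1$;

(ii) $\Lambda(\theta)=\mu_n(\lambda)+\lambda tN_n+o_P(R)$, where $N_n$ converges in law to $N(0,1)$, the function $\mu_n$ is nonrandom and continuous, and $\mu_n(\lambda)=\lambda^2t^2/2+O(R)$ uniformly in $\lambda$.
\end{lemma}

\begin{proof}
Note that $R\to\infty$. We use two constructions. Each has a length scale $h\to0$ with $R\asymp t^2h^{2s}$, and each uses densities of the form
\[
f=\phi\,(1+u),\qquad|u^{(j)}|\le C_1Ah^{-j}\ \ (j=0,1,2),\qquad A=a_0h^{1+s}.
\]
Here $C_1$ is an absolute constant and $a_0$ is a small constant. The score is $x-g'(x)$, where $g=\log(1+u)$, and
\[
|g'(x)-g'(y)|\le Ca_0\min(h^s,h^{s-1}|x-y|)\le Ca_0|x-y|^s
\]
with an absolute constant $C$. The variance of $f$ tends to one. We may therefore fix $a_0$ so that all these densities lie in $\cF(s,2)$ for large $n$. Since $A/h^2\ge a_0$, both $\sup|f''|$ and $\int|f''|$ are at most $CA/h^2$. Taylor's formula and $\sum_i\theta_i=0$ then show that the function
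\begin{equation}\label{eq:second}
\Psi(x)=\sum_i\{f(x)-f(x-\theta_i)\}\quad\text{satisfies}\quad\sup|\Psi|+\int|\Psi|\le Ct^2A/h^2 .
\end{equation}

In both constructions,
\[
\Lambda(\theta)=\frac{\lambda^2t^2}2+\sum_i\theta_i\eps_i+\Xi,\qquad\Xi=\sum_i\{g(\eps_i)-g(\eps_i+\theta_i)\}.
\]
Lyapunov's theorem, applied given $f$, shows that $N_n=\sum_i\theta_i\eps_i/(\lambda t)$ is asymptotically standard normal. Next, $\Var(\Xi\mid f)\le Ct^2h^{2s}=O(R)=o(R^2)$. By \eqref{eq:second}, $E(\Xi\mid f)=\int g\Psi=O(R)$. Put $\mu_n(\lambda)=\lambda^2t^2/2+E\Xi$, which is continuous by dominated convergence. Then (ii) follows once we know that
\begin{equation}\label{eq:priorvar}
\Var\{E(\Xi\mid f)\}=o(R^2).
\end{equation}
Let $n_1=\lceil n^{1/(2s+3)}\rceil$. Let $c_*\le1/(8\sqrt B)$ be a small constant, to be fixed in Case 2.

\emph{Case 1: $b>c_*/n_1$.} Take $h=2\sqrt B\,b$ and $\tau_0=1/(12B)$, and set
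\[
f(x)=\phi(x)\{1+A\sin(x/h)\},\qquad f_0(x)=\phi(x)\{1+(1-\tau_0)A\sin(x/h)\}.
\]
The prior is the point mass at $f$, so \eqref{eq:priorvar} is trivial. Let $Q_0=f_0^{\otimes n}$. Then
\[
\log(Q_1/Q_0)(Y)=\Lambda(\theta)-\sum_i\log(f_0/f)(y_i),
\]
and
\[
\log(f_0/f)(y)=-\tau_0A\sin(y/h)+(\tau_0-\tau_0^2/2)A^2\sin^2(y/h)+O(A^3).
\]
Since $e^{-1/(2h^2)}=o(A)$, the normal characteristic function gives, uniformly in $i$,
\[
E\sin(y_i/h)=\tfrac12A\cos(\theta_i/h)+o(A),\qquad E\sin^2(y_i/h)=\tfrac12+o(1).
\]
We have $|\theta_i|\le h$, and $1-\cos x\ge x^2/3$ for $|x|\le1$. Hence $\tau=n^{-1}\sum_i\{1-\cos(\theta_i/h)\}\ge\tau_0$. The sum $\sum_i\log(f_0/f)(y_i)$ therefore has mean
\[
nA^2\{\tau_0\tau/2-\tau_0^2/4+o(1)\}\ge nA^2\{\tau_0^2/4+o(1)\}
\]
and variance $O(nA^2)$. As $nA^2\asymp R\to\infty$, Chebyshev's inequality proves (i).

\emph{Case 2: $b\le c_*/n_1$.} Take $h=1/n_1$, so that $nA^2h\asymp1$ and $\|\theta\|_\infty\le h/4$. We use a hypercube of Assouad type. Fix a smooth nonzero function $\omega$ supported in $[1/4,3/4]$ with $\int\omega=0$. Put
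\[
u_k(x)=A\,\omega(x/h-k+1)/\phi(x)\quad(1\le k\le n_1),\qquad f_\xi=\phi\Big(1+\sum_k\xi_ku_k\Big),
\]
where the $\xi_k$ are independent uniform signs. Let $Q_0$ be the average of $f_\xi^{\otimes n}$ over $\xi$.

We have $E(\Xi\mid\xi)=\sum_k\int\log(1+\xi_ku_k)\Psi$. The supports of the $u_k$ are at least $h/2$ apart, so the $k$th term depends only on $\xi_k$. By \eqref{eq:second}, it is $O(Ah\cdot t^2A/h^2)=O(hR)$. The variance of the sum is therefore $O(hR^2)$, which proves \eqref{eq:priorvar}.

Let $\pi_1(\cdot\mid Y)$ and $\pi_0(\cdot\mid Y)$ be the posterior laws of $\xi$ computed under the alternative and the null mixture. By Bayes' formula,
\begin{equation}\label{eq:bayes}
\log(Q_1/Q_0)(Y)=\Lambda(\theta)-\log\{\pi_1(\xi\mid Y)/\pi_0(\xi\mid Y)\}.
\end{equation}
The supports are disjoint, so $f_\xi=\phi\prod_k(1+\xi_ku_k)$ and both posteriors are product measures. With $a_k=\operatorname{artanh}u_k$, the log odds of $\xi_k=1$ under $\pi_1$ and $\pi_0$ are $2S_k^1$ and $2S_k^0$, where
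\[
S_k^1=\sum_ia_k(y_i-\theta_i),\qquad S_k^0=\sum_ia_k(y_i).
\]
Given $Y$, the true $\xi$ has law $\pi_1$. Since $(\log\cosh)''=\cosh^{-2}$, it follows that
\begin{equation}\label{eq:aff}
E\Big\{\Big(\frac{\pi_0}{\pi_1}\Big)^{1/2}\,\Big|\,Y\Big\}
=\prod_k\frac{\cosh\{(S_k^1+S_k^0)/2\}}{(\cosh S_k^1\cosh S_k^0)^{1/2}}
\le\exp\Big\{-\sum_k\frac{(S_k^1-S_k^0)^2}{8\cosh^2\max(|S_k^1|,|S_k^0|)}\Big\}.
\end{equation}

We bound the last sum from below, conditionally on $\xi$. Put
\[
V_k=\frac hb(S_k^1-S_k^0)=\frac hb\sum_i\{a_k(\eps_i)-a_k(\eps_i+\theta_i)\}.
\]
Each summand of $V_k$ and of $S_k^1$ is $O(A)$ and is nonzero with probability $O(h)$. Both variances are therefore $O(nA^2h)=O(1)$. Since $\int u_k\phi=0$, we have $ES_k^1=O(nA^2h)=O(1)$. By \eqref{eq:second},
\[
EV_k=\frac hb\int a_k\Psi=O(nbA^2)=O(1).
\]
Furthermore, $\int(a_k')^2\ge cA^2/h$ and $\int(a_k'')^2\le CA^2/h^3$. So if $c_*$ is small enough, Taylor's formula gives
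\[
\int\{a_k(x+\theta_i)-a_k(x)\}^2dx\ge c\,\theta_i^2A^2/h\qquad\text{for all }i .
\]
As $f_\xi$ is bounded below on $[-1,2]$, the second moments of the summands of $V_k$ add up to at least $cnA^2h$. Their squared means add up to $O(nA^2h^2)=o(1)$. Hence $\Var V_k\ge c$. By the Berry--Esseen theorem and Chebyshev's inequality, there are constants $c_1,M_1>0$ such that, for large $n$ and all $k$ and $\xi$,
\[
P(|V_k|\ge c_1,\ |V_k|+|S_k^1|\le M_1\mid\xi)\ge1/2 .
\]

Let $\chi:\mathbb R^2\to[0,1]$ be a fixed Lipschitz function that equals one on $\{|v|\ge c_1,\ |v|+|x|\le M_1\}$ and vanishes outside $\{|v|\ge c_1/2,\ |v|+|x|\le2M_1\}$. Changing one $\eps_i$ changes at most four of the pairs $(V_k,S_k^1)$, each by $O(A)$. By the Efron--Stein inequality, $\sum_k\chi(V_k,S_k^1)$ has conditional variance $O(nA^2)=O(n_1)$. Its conditional mean is at least $n_1/2$. So with probability tending to one, at least $n_1/4$ indices $k$ satisfy
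\[
|S_k^1-S_k^0|\ge\frac{c_1b}{2h},\qquad\max(|S_k^1|,|S_k^0|)\le2M_1 .
\]
This event is determined by $Y$. Since $n_1b^2/h^2=t^2/(nh^3)\asymp R$, the right side of \eqref{eq:aff} is at most $e^{-c_2R}$ on it, for some constant $c_2>0$. Markov's inequality then gives
\[
P\{\log(\pi_1/\pi_0)<c_2R\}\le e^{-c_2R/2}+o(1)\to0 .
\]
Together with \eqref{eq:bayes}, this proves (i). We take $c_0$ to be the smaller of the constants from the two cases.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b), (c) and~\ref{thm:price}(b)]
By \eqref{eq:ratio}, $\liminf R/t>0$, so Lemma~\ref{lem:lower} applies. Since $R=o(t^2)$, the intermediate value theorem gives $\lambda_n\in[1,2]$ with $\mu_n(\lambda_n)=t^2+c_0R/2$.

A valid test $T_n$ has $E_{Q_0}T_n\le\delta$. By \eqref{eq:NPup} with $x=t^2-\log t$ and Lemma~\ref{lem:lower}(i), its power averaged over the prior is at most
\[
P\{\Lambda(\theta)>t^2+c_0R-\log t\}+o(1).
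\]
By \eqref{eq:NPlow}, the prior average of $\Pi(\delta e^{-c_0R/4};\beta,f)$ is at least $P\{\Lambda(\theta)\ge t^2+c_0R/4\}$. Since $\log t=o(R)$, some $f_n$ in the support of the prior satisfies
\begin{align*}
\Pi(\delta e^{-c_0R/4};\beta,f_n)-E_{f_n}T_n
&\ge P\{|\Lambda(\theta)-\mu_n(\lambda_n)|\le c_0R/4\}-o(1)\\
&\ge P\{|N_n|\le c_0R/(16t)\}-o(1).
\end{align*}
The last expression is bounded away from zero, and it tends to one if $R/t\to\infty$. In the latter case the envelope on the left tends to one and the power tends to zero, which is Theorem~\ref{thm:price}(b). Since $\Pi$ is nondecreasing in the level, Theorem~\ref{thm:main}(b) and (c) follow as well.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:gauss}]
Take $f=\phi$. Let $f_0$ be the $N(0,1+v)$ density with $v=\|\theta\|^2/n\to0$, and let $Q_0=f_0^{\otimes n}$. Then $\Lambda(\theta)$ is exactly $N(\lambda^2t^2/2,\lambda^2t^2)$. The sum $\sum_i\log(f_0/f)(y_i)$ has mean $n\{v-\log(1+v)\}/2\sim nv^2/4$ and variance $O(nv^2)$. So conclusions (i) and (ii) of Lemma~\ref{lem:lower} hold with $t^4/n$ in place of $R$. Here $Q_0$ depends on $\lambda$, but $\mu_n(\lambda)=\lambda^2t^2/2$ does not depend on $Q_0$. The preceding proof therefore applies, and $(t^4/n)/t=(t^2/n^{2/3})^{3/2}$.
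\end{proof}

\end{document}
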